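\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\langle}
\newcommand{\rin}{\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Chance-Constrained Convex Feasibility]{The Oracle Complexity Of The \\ Chance-Constrained Convex Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f_\omega$ be random convex $M$-Lipschitz functions on $\R^n$, and suppose some point of norm at most $R$ satisfies $f_\omega(x)\le 0$ with probability at least $1-\eta$. We determine how many evaluations of functions and subgradients are needed to find a point satisfying $f_\omega(x)\le\epsilon$ with probability at least $1-\Gamma$, where $\eta<\Gamma\le 1/2$. With $N=(MR/\epsilon)^2$ and $\rho=\eta/\Gamma$, the number is
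\[
\min\Big\{\frac{1}{1-\rho},\ 1+\frac Nn\ln\frac1{1-\rho^2},\ N\Big\}^{\Theta(n)},
\]
up to a factor polynomial in $N/(\Gamma-\eta)$. The lower bounds are unconditional and apply to all randomized algorithms, even with unlimited minibatches. The main algorithm is a subgradient method which discards constraints according to a Gaussian random walk. In high dimension, the smallest risk inflation $\Gamma/\eta$ attainable with polynomially many evaluations is of order $\sqrt{N/\ln (N/\Gamma)}$. Under a linear growth assumption we obtain linear convergence to the nonconvex feasible set, again with an exponent of optimal order.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

A chance constraint asks for a point $x$ that satisfies a random convex inequality $f_\omega(x)\le0$ with probability at least $1-\eta$. Such constraints go back to Charnes and Cooper \cite{CC}. They seldom define a convex set, so they usually are replaced by a convex surrogate, such as a sample of scenarios \cite{CalC}, the conditional value-at-risk \cite{NS}, or the expected violation \cite{JX}. For convex optimization, the theory of Nemirovski and Yudin \cite{NY} tells how many evaluations are needed by the best possible method. We know of no counterpart for chance constraints. Without one, it is hard to say how much is lost by using a surrogate.

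Renegar and Zhou \cite{RZ} provide a notion of approximate solution for which the question has a clean answer. They seek $x$ satisfying
\begin{equation}\label{goal}
P\{\omega\mid f_\omega(x)>\epsilon\}\le\Gamma .
\end{equation}
If the functions are $M$-Lipschitz and some point within distance $R$ satisfies \emph{all} of the constraints, their Polyak method attains (\ref{goal}) with $O(N/\Gamma)$ evaluations in any dimension, where $N=(MR/\epsilon)^2$. Their hypothesis and conclusion are not of the same kind: the algorithm may ignore some constraints, but the point assumed to exist may not. Allowing that point to violate a proportion $\eta<\Gamma$ turns their problem into the chance-constrained one.\footnote{It also is the problem of solving a consistent convex system after a proportion $\eta$ of its constraints have been corrupted.}

We show that the oracle complexity of this problem in $\R^n$ is $e^{\Theta(H)}$, up to a factor polynomial in $N/(\Gamma-\eta)$, where
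\begin{equation}\label{H}
H=H(n,N,\rho):=n\,\ln\,\min\Big\{\frac{1}{1-\rho},\ 1+\frac Nn\ln\frac1{1-\rho^2},\ N\Big\},\qquad \rho:=\frac\eta\Gamma .
\end{equation}
The precise statement is Theorem~\ref{thm.main}. In high dimension the complexity is $(1-\rho^2)^{-\Theta(N)}$. For small $\epsilon$ the exponential factor is $(1-\rho)^{-\Theta(n)}$. Whenever $\Gamma\ge2\eta$, the exponent $H$ is of order $\min\{\rho^2N,\rho n\}$. One consequence is that minimizing the expected violation is nearly the best that can be done with polynomial effort in high dimension. Its guarantee on $\Gamma/\eta$ can be improved by the square root of a logarithm, and by no more.

There are four theorems. Section~\ref{discarding} gives the algorithm responsible for the exponent $\rho^2N$, and \S\ref{hiding} gives the lower bounds. Section~\ref{complexity} adds two simpler methods and shows that the bounds meet. Section~\ref{growth} treats linear growth. Earlier work is discussed in the remarks after each theorem.

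\section{{\bf Discarding}}\label{discarding}

Let $(\Omega,\mathcal F,P)$ be a probability space. For each $\omega$, let $f_\omega:\R^n\to\R$ be convex and $M$-Lipschitz in the Euclidean norm, and let $g_\omega(x)\in\partial f_\omega(x)$ be a fixed subgradient selection. Both are assumed jointly measurable in $(\omega,x)$. An algorithm may draw independent samples from $P$. An \emph{oracle call} returns $f_\omega(x)$ and $g_\omega(x)$, for a point $x$ and a sample $\omega$ already drawn. Define
\[
V(x,\epsilon):=P\{\omega\mid f_\omega(x)>\epsilon\},\qquad X_\eta:=\{x\mid V(x,0)\le\eta\}.
\]
An \emph{instance} is a family as above for which $X_\eta$ contains a point $z$ with $\|z\|\le R$. A \emph{solution} is a point with $V(x,\epsilon)\le\Gamma$. The parameters are known to the algorithm, and throughout
\[
0<\eta<\Gamma\le\tfrac12,\qquad 0<\epsilon\le MR,\qquad N=(MR/\epsilon)^2,\qquad\rho=\eta/\Gamma .
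\]
Until \S\ref{growth} we rescale so that $M=R=1$, and hence $\epsilon=N^{-1/2}$. We write $\B$ for the unit ball and $\Pi$ for projection onto it. The constraints in $G:=\{\omega\mid f_\omega(z)\le0\}$ are called \emph{good}, and the others \emph{bad}. Thus $P(G)\ge1-\eta$. The algorithm knows neither $z$ nor $G$.

For motivation, suppose a subgradient method kept, for each constraint, the running total of $\lin g_\omega(x_k),z-x_k\rin$ over the iterates violating that constraint. The total of a good constraint would only decrease. The usual analysis of the method shows that the average of all the totals cannot become very negative. So the method can stall only if some bad constraints accumulate large totals, and these could be discarded. The same reasoning works if $z$ is observed through heavy Gaussian noise. But with heavy enough noise, the observations can be \emph{guessed}. This leads to the following algorithm.
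\vspace{2mm}

\noindent\quad $\mathtt{discardFM}$ (Discarding Feasibility Method)
\begin{itemize}
\item[0)] Input: $\epsilon$, $\eta$, $\Gamma$. Set
\[
T=\lceil 64N/\Gamma\rceil,\qquad \theta=\frac{\epsilon}{128\rho},\qquad \sigma=\theta\sqrt T,\qquad \bar U=\theta T .
\]
Initialization: $x_0=0$, $k=1$, and every constraint has score $U_0(\omega)=0$.
\item[1)] Independently draw $\omega_k$ from $P$, and $y_k$ from the normal distribution $\mathcal N(0,\sigma^2I)$.
\item[2)] Call $\omega$ \emph{active} if $f_\omega(x_{k-1})>\epsilon$ and $U_{k-1}(\omega)<\bar U$. Let $v_k(\omega)=g_\omega(x_{k-1})$ if $\omega$ is active, and $v_k(\omega)=0$ otherwise. Define
\[
U_k(\omega)=U_{k-1}(\omega)+\lin v_k(\omega),\,y_k-x_{k-1}\rin,\qquad x_k=\Pi\big(x_{k-1}-\epsilon\,v_k(\omega_k)\big).
\]
\item[3)] Stop if $k=T$. Otherwise increase $k$ by one and go to Step 1.
\end{itemize}
\vspace{1mm}

A score that reaches $\bar U$ never changes again, and its constraint is discarded. The scores need not be stored. Only $v_k(\omega_k)$ is required in iteration $k$, and it can be computed from the saved vectors $x_j,y_j$ by making $k$ oracle calls for the single sample $\omega_k$.

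\begin{thm}\label{thm.discard}
Assume $\rho\le1/24$. The algorithm $\mathtt{discardFM}$ makes at most $T^2$ oracle calls, and with probability at least
\[
\tfrac14\exp\big(-2^{14}\rho^2N\big)
\]
one of its iterates satisfies $V(x_k,\epsilon)\le\Gamma/2$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Independent repetitions raise the probability to any desired level (Proposition~\ref{prop.select}). Simply hoping that each of $N$ Polyak steps uses a good constraint would give an exponent of order $\rho N$. The improvement to $\rho^2N$ is what matches the lower bound.

\item The closest earlier result is that of Diakonikolas, Kane and Manurangsi \cite{DKM} on learning halfspaces with margin $\gamma$, which corresponds to affine constraints with $N\approx\gamma^{-2}$. For approximation ratio $1/\rho$ and additive error $\varepsilon$, their running time is $\mathrm{poly}(n)(1/\varepsilon)^{\tilde O(\rho^2/\gamma^2)}$. Thus the exponent $\rho^2N$ appears there, with additional logarithmic factors. Related tradeoffs for predictors that need not be halfspaces are in \cite{LS,BS}. The method of \cite{DKM} estimates Chow parameters and relies on the functions being linear. Theorem~\ref{thm.discard} applies to arbitrary convex functions and has no logarithms in the exponent.

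\item Revealing an unknown point gradually through Gaussian noise is the idea behind Eldan's stochastic localization \cite{E}, which suggested the algorithm. Abandoning examples whose scores drift too far is a feature of Freund's BrownBoost \cite{F}. Discarding sampled constraints is standard in scenario optimization \cite{CG11}, though the guarantees there concern feasibility and depend on the dimension.
\end{enumerate}

The following estimate controls how far a score overshoots $\bar U$.

\begin{prop}\label{prop.over}
Let $\xi$ be normal with mean $m\le2$ and standard deviation $0<s\le\sigma$. For every $t>0$, we have $\E[\xi-t\mid\xi\ge t]\le2+\sigma$.
\end{prop}

\noindent{\bf Proof:} If $t\ge m$, the conditional density of $(\xi-t)/s$ on $[0,\infty)$ is proportional to $e^{-u^2/2}e^{-u(t-m)/s}$. The second factor is nonincreasing, so the conditional mean is at most the half-normal mean $\sqrt{2/\pi}<1$. If $t<m$, then $\E[\xi\mid\xi\ge t]\le\E[\xi\mid\xi\ge m]\le m+s$. \hfill$\Box$
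\vspace{2mm}

\noindent{\bf Proof of Theorem~\ref{thm.discard}:} The number of calls is at most $1+\cdots+T\le T^2$.

We first analyze a fictitious run in which each $y_k$ is drawn from $\mathcal N(z,\sigma^2I)$, all else being unchanged. Denote probability and expectation for this run by $\Prob_z$ and $\E_z$. Let $I_k(\omega)$ be the indicator that $\omega$ is active in iteration $k$, so $\|v_k(\omega)\|\le I_k(\omega)$. The point $x_{k-1}$ and the functions $I_k$, $v_k$, $U_{k-1}$ are determined by the first $k-1$ iterations. In particular, they are independent of $(\omega_k,y_k)$. Let
\[
S:=\int_G\E_z\sum_{k=1}^TI_k(\omega)\,dP(\omega).
\]
For fixed $\omega$, write $U_T(\omega)=D(\omega)+Y(\omega)$, where
\[
D(\omega)=\sum_{k=1}^T\lin v_k(\omega),z-x_{k-1}\rin,\qquad Y(\omega)=\sum_{k=1}^T\lin v_k(\omega),y_k-z\rin .
\]
The terms of $Y(\omega)$ are martingale differences, so
\begin{equation}\label{mart}
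\E_zY(\omega)=0,\qquad \E_zY(\omega)^2\le\sigma^2\,\E_z\sum_kI_k(\omega).
\end{equation}

If $\omega$ is good and active, then $\lin v_k(\omega),z-x_{k-1}\rin\le f_\omega(z)-f_\omega(x_{k-1})<-\epsilon$. Hence
\begin{equation}\label{good}
D(\omega)\le-\epsilon\sum_kI_k(\omega)\qquad\text{for }\omega\in G .
\end{equation}

Next fix any $\omega$. Given the first $k-1$ iterations, the increment $U_k(\omega)-U_{k-1}(\omega)$ is either zero, or normal with mean at most $\|z-x_{k-1}\|\le2$ and standard deviation at most $\sigma$. The score crosses $\bar U$ at most once and is constant afterwards. Proposition~\ref{prop.over} therefore gives
\[
\E_z\max\{0,U_T(\omega)-\bar U\}\le(2+\sigma)\sum_k\Prob_z\big(U_{k-1}(\omega)<\bar U\le U_k(\omega)\big)\le2+\sigma .
\]
Since $\sigma\le\bar U$, it follows that
\begin{equation}\label{bad}
\E_zD(\omega)=\E_zU_T(\omega)\le2\bar U+2\qquad\text{for every }\omega .
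\end{equation}

Projection onto $\B$ does not increase the distance to $z$, so
\[
\|x_k-z\|^2\le\|x_{k-1}-z\|^2+2\epsilon\lin v_k(\omega_k),z-x_{k-1}\rin+\epsilon^2I_k(\omega_k).
\]
Sum over $k$ and take expectations, using the independence of $\omega_k$ from the past. Applying (\ref{good}) on $G$ and (\ref{bad}) off $G$, we obtain
\[
0\le1+2\epsilon\int_\Omega\E_zD\,dP+\epsilon^2(S+\eta T)\le1-\epsilon^2S+4\epsilon\eta(\bar U+1)+\epsilon^2\eta T .
\]
Because $4\eta/\epsilon\le N$, this yields
\begin{equation}\label{S}
\frac ST\le\frac{2N}{T}+\eta+\frac{4\eta\theta}{\epsilon}\le\frac{\Gamma}{32}+\eta+\frac\Gamma{32}.
\end{equation}

Few good constraints are discarded. Indeed, if $\omega\in G$ and $U_T(\omega)\ge\bar U$, then $Y(\omega)\ge\bar U$ by (\ref{good}). Chebyshev's inequality and (\ref{mart}) give
\[
\int_G\Prob_z\big(U_T(\omega)\ge\bar U\big)\,dP(\omega)\le\frac{\sigma^2S}{\bar U^2}=\frac ST .
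\]
A constraint with $f_\omega(x_{k-1})>\epsilon$ is bad, or good and active, or good and discarded. Consequently, by (\ref{S}) and $\eta\le\Gamma/24$,
\[
\E_z\,\frac1T\sum_{k=1}^TV(x_{k-1},\epsilon)\le\eta+\frac{2S}T\le3\eta+\frac\Gamma8\le\frac\Gamma4 .
\]
Let $\mathcal E$ be the event that some iterate has $V(x_k,\epsilon)\le\Gamma/2$. Markov's inequality shows $\Prob_z(\mathcal E)\ge1/2$.

Finally we return to the actual run. The density of the fictitious law of $(\omega_k,y_k)_{k\le T}$ with respect to the actual law is
\[
Z=\exp\Big(\sigma^{-2}\sum_k\big(\lin y_k,z\rin-\tfrac12\|z\|^2\big)\Big),\qquad\text{and}\qquad \E Z^2=e^{T\|z\|^2/\sigma^2}\le e^{1/\theta^2}.
\]
By Cauchy--Schwarz, $\frac14\le(\E[Z\one_{\mathcal E}])^2\le e^{1/\theta^2}\Prob(\mathcal E)$. Since $1/\theta^2=2^{14}\rho^2N$, the theorem follows. \hfill$\Box$

\section{{\bf Hiding}}\label{hiding}

For the lower bounds, we build a system having no solution. We then alter it slightly, so that a secret random point $z$ belongs to $X_\eta$. The alteration is arranged so that any given oracle call is very unlikely to detect it.

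\begin{thm}\label{thm.hide}
Suppose a randomized algorithm makes at most $Q$ oracle calls and, for every instance in $\R^n$, returns a solution with probability at least $1/2$. Then
\begin{equation}\label{lb1}
2(Q+1)\ge\exp\Big(\tfrac1{18}\min\Big\{\frac{\rho^2N}{144},\frac{\rho n}3\Big\}-\tfrac1{18}\Big).
\end{equation}
Moreover, for every integer $1\le k\le n/2$,
\begin{equation}\label{lb2}
2(Q+1)\ge3^{-k}\,\Psi_k^{\,k/4},\qquad\text{where }\ \Psi_k:=\min\Big\{\frac1{1-\rho},\ \Big(\frac N{1024k}\Big)^{n/(12k)}\Big\}.
\end{equation}
Both bounds remain valid if the algorithm knows $P$, if one call at $x$ returns $f_\omega(x)$ and $g_\omega(x)$ for all $\omega$ at once, and if the algorithm only has to succeed on instances satisfying
\begin{equation}\label{sharp}
P\{\omega\mid f_\omega(x)\ge\tfrac\epsilon4\|x-z\|\}>\Gamma\qquad\text{for all }x\in\R^n .
\end{equation}
\end{thm}

\noindent{\bf Remarks:}
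\begin{enumerate}
\item The obstacle is not statistical, and larger minibatches do not remove it. Nor is the algorithm required to follow subgradients, or to keep its queries or output in $\B$.

\item The earlier hardness results known to us concern explicitly given linear systems and rest on complexity assumptions \cite{AK,CCN,XA}. The closest is again in \cite{DKM}. For constant $\rho$ it gives running time $2^{N^{1-o(1)}}$ under the randomized Exponential Time Hypothesis. Under the Sliding Scale Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, it excludes polynomial time for $1/\rho=N^{c}$, with $c>0$ an unspecified constant. Theorem~\ref{thm.hide} needs no assumption and gives the right dependence on $\rho$, $N$ and $n$. It concerns a different model, however. Our instances have one nonlinear piece, common to all constraints, and they imply nothing about running time for explicit linear systems.

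\item Placing an extra vertex just outside a known convex body is a familiar device, used for example in lower bounds for approximating the diameter \cite{BGK}. Here the body must be nearly indistinguishable from its enlargement, and yet \emph{every} one of its points must violate more than a proportion $\Gamma$ of the constraints. For exponential oracle lower bounds arising from integrality instead, see \cite{BJKM}.
\end{enumerate}

Both bounds come from the following proposition.

\begin{prop}\label{prop.hide}
Let $\Omega$ be finite, let $a_\omega$ $(\omega\in\Omega)$ be affine $1$-Lipschitz functions, and let $K\subset\R^n$ be nonempty, compact and convex. Let $z$ be a random unit vector taking finitely many values. Assume:
\begin{itemize}
\item[(i)] Every value of $z$ satisfies $a_\omega(z)\ge0$ for all $\omega$, $\ P\{\omega\mid a_\omega(z)>0\}\le\eta$, and $\|y-z\|\le3$ for all $y\in K$.
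\item[(ii)] Every $y\in K$ satisfies $P\{\omega\mid a_\omega(y)>2\epsilon\}>\Gamma$.
\item[(iii)] Every $u\in\R^n$ satisfies $\Prob\big(\lin u,z\rin>\max_{y\in K}\lin u,y\rin\big)\le p$.
\end{itemize}
Then any algorithm as in Theorem~\ref{thm.hide}, even with the advantages listed there, has $2(Q+1)\ge1/p$.
\end{prop}

\noindent{\bf Proof:} Let $K_z=\conv(K\cup\{z\})$, and define
\[
f^0_\omega(x)=\max\{a_\omega(x),\dist(x,K)\},\qquad f^z_\omega(x)=\max\{a_\omega(x),\dist(x,K_z)\}.
\]
These functions are convex and $1$-Lipschitz. When $a_\omega$ attains the maximum, select its gradient as the subgradient. Otherwise select the unit vector pointing from the projection of $x$ to $x$, or zero if the two coincide. Thus the oracle's answers at $x$ depend on the set only through the projection of $x$ onto it. By (i), $f^z$ is an instance.

We verify that $f^z$ satisfies (\ref{sharp}). Write the projection of $x$ onto $K_z$ as $(1-s)z+sy$, with $y\in K$ and $0\le s\le1$, and let $d=\dist(x,K_z)$. If $a_\omega(y)>2\epsilon$, then $a_\omega(x)\ge2\epsilon s-d$, using $a_\omega(z)\ge0$. As $f^z_\omega(x)$ is at least both $d$ and $2\epsilon s-d$, it is at least $\epsilon s$. Hence $\|x-z\|\le d+3s\le(4/\epsilon)f^z_\omega(x)$, and (ii) gives (\ref{sharp}).

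The family $f^0$ has no solution. If $\dist(x,K)>\epsilon$, every constraint exceeds $\epsilon$ at $x$. Otherwise, (ii) applied to the projection of $x$ shows that $a_\omega(x)>\epsilon$ on a set of measure greater than $\Gamma$.

Now fix $x$, let $x'$ be its projection onto $K$, and put $u=x-x'$. Then $x'$ maximizes $\lin u,\cdot\rin$ over $K$. If $\lin u,z\rin\le\lin u,x'\rin$, it also maximizes $\lin u,\cdot\rin$ over $K_z$, and so it is the projection of $x$ onto $K_z$. By (iii), the families $f^0$ and $f^z$ therefore give identical answers at $x$, for all $\omega$, except with probability $p$.

Fix the algorithm's random choices and samples, which are independent of $z$. Run it on $f^0$, stopping it if it attempts more than $Q$ calls. Its query points and its output, if any, are at most $Q+1$ points not depending on $z$. Except with probability $(Q+1)p$, the two families agree at all of these points. In that case the run on $f^z$ is the same, and it does not return a solution. Averaging over $z$ and the algorithm's randomness, the probability of success on $f^z$ is at most $(Q+1)p$. Hence $(Q+1)p\ge1/2$. \hfill$\Box$
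\vspace{2mm}

\noindent{\bf Proof of Theorem~\ref{thm.hide}:} In both constructions, $b_1,\ldots,b_k$ are independent and uniform in $\{1,\ldots,q\}$. The sample space consists of the pairs $(j,b)$ with $j\le k$ and $b\le q$, and one more point which carries the leftover probability and has $a_\omega\equiv0$. If fewer than $n$ coordinates are used, then $z$ and the points of $K$ are padded with zeros.

To prove (\ref{lb1}), let
\[
q=\lceil2/\rho\rceil\le3/\rho,\qquad k=\big\lfloor\min\{N/(16q^2),\,n/q\}\big\rfloor\ge\min\{\rho^2N/144,\,\rho n/3\}-1 .
\]
It suffices to achieve $p=e^{-k/18}$, and we may assume $k\ge1$. Use $m=kq\le n$ coordinates, indexed by the pairs $(j,b)$. Give each pair probability $2\Gamma/m$, and let $a_{j,b}(x)=x_{j,b}$. Let $z_{j,b}=k^{-1/2}$ if $b=b_j$, and $z_{j,b}=0$ otherwise. Every coordinate of $z$ has mean $\tau:=1/(q\sqrt k)$, and $\tau\ge4\epsilon$ by the choice of $k$. With $s:=\tau\sqrt m/3=1/(3\sqrt q)$, define
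\[
K=\{\tau\one+w-w'\mid w,w'\ge0,\ \|w\|\le1,\ \|w'\|\le s\},
\]
where $\one$ is the vector of ones.

The constraints violated by $z$ have probability $2\Gamma/q\le\eta$. Also $\|z-\tau\one\|^2=1-1/q$, so points of $K$ are within distance $2+s\le3$ of $z$. This gives (i).

A coordinate of $y\in K$ can be at most $2\epsilon\le\tau/2$ only if the same coordinate of $w'$ is at least $\tau/2$. There are at most $4s^2/\tau^2=4m/9$ such coordinates. More than half of the pairs thus have $a_{j,b}(y)>2\epsilon$, giving (ii).

For (iii), split $u=u^+-u^-$ into its positive and negative parts. Then
\[
\max_{y\in K}\lin u,y\rin=\tau\lin u,\one\rin+\|u^+\|+s\|u^-\| .
\]
Since $\lin u^+,z\rin\le\|u^+\|$ and $\lin u^+,\one\rin\ge0$, the event in (iii) implies
\[
A:=\lin u^-,z\rin<\tau\lin u^-,\one\rin-s\|u^-\|=\E A-s\|u^-\| .
\]
This is impossible if $u^-=0$, so scale $u$ to make $\|u^-\|=1$. The variable $A$ is the sum of the independent nonnegative variables $A_j=k^{-1/2}u^-_{j,b_j}$, and $\sum_j\E A_j^2=1/m$. From $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get $\E e^{-\lambda A}\le\exp(-\lambda\E A+\lambda^2/(2m))$ for $\lambda\ge0$. Taking $\lambda=sm$ yields
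\[
\Prob(A<\E A-s)\le e^{-s^2m/2}=e^{-k/18},
\]
and (\ref{lb1}) follows.

To prove (\ref{lb2}), assume $\Psi_k\ge4$, as otherwise the right side is less than one. In particular, $N>1024k$. Let
\[
q=\lfloor\Psi_k/2\rfloor\ge\max\{2,\Psi_k/4\},\qquad d=\lfloor n/k\rfloor\ge2,\qquad\gamma=4\epsilon\sqrt k<\tfrac18 .
\]
Put $r=\sqrt{8\gamma}=(1024k/N)^{1/4}$. By comparison of volumes, a maximal $r$-separated subset of the unit ball of $\R^{d-1}$ has at least $r^{-(d-1)}$ points. This is at least $q$, because $d-1\ge n/(3k)$. Lifting to a hemisphere, we obtain unit vectors $\xi_1,\ldots,\xi_q\in\R^d$ with pairwise distances at least $r$. They have the property that
\begin{equation}\label{caps}
\text{for each $v\in\R^d$, at most one index $b$ satisfies }\lin v,\xi_b\rin>(1-\gamma)\|v\| .
\end{equation}
Indeed, two such indices would give $\|\xi_b+\xi_{b'}\|>2(1-\gamma)$, and hence $\|\xi_b-\xi_{b'}\|^2<8\gamma=r^2$.

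Write $x=(x^{(1)},\ldots,x^{(k)})$ with blocks in $\R^d$, and let
\[
z=k^{-1/2}(\xi_{b_1},\ldots,\xi_{b_k}),\qquad a_{j,b}(x)=k^{-1/2}-\lin\xi_b,x^{(j)}\rin .
\]
Give each pair probability $\eta/(k(q-1))$. These probabilities total at most $2\eta\le1$. Let $K$ consist of the points $y$ for which there is $\lambda\in[0,1]^k$ with
\[
\sum_j\lambda_j\le k/4\qquad\text{and}\qquad\sqrt k\,\|y^{(j)}\|\le1-\gamma+\gamma\lambda_j\ \text{ for all }j .
\]
This is a compact convex subset of the unit ball. We have $a_{j,b}(z)\ge0$, with equality exactly when $b=b_j$, so (i) holds.

If $y\in K$ and $a_{j,b}(y)\le2\epsilon$, then $\sqrt k\lin\xi_b,y^{(j)}\rin\ge1-\gamma/2$. This forces $\lambda_j\ge1/2$, which is possible for at most $k/2$ blocks. By (\ref{caps}), it happens for at most one $b$ in each block. Consequently,
\[
P\{\omega\mid a_\omega(y)>2\epsilon\}\ge\eta\,\frac{q-1/2}{q-1}=\frac{\rho\,\Gamma}{1-1/(2q-1)}>\Gamma,
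\]
because $1-\rho\le1/\Psi_k\le1/(2q)$. This gives (ii).

For (iii), fix $u$, and call block $j$ exceptional if $\lin u^{(j)},\xi_{b_j}\rin>(1-\gamma)\|u^{(j)}\|$. By (\ref{caps}), the blocks are exceptional independently, each with probability at most $1/q$. Suppose at most $k/4$ are exceptional. Let $\lambda$ be their indicator, and let each $y^{(j)}$ point along $u^{(j)}$ with the greatest length permitted. Then $y\in K$ and $\lin u,y\rin\ge\lin u,z\rin$. The event in (iii) thus requires more than $k/4$ exceptional blocks, and its probability is at most
\[
2^kq^{-k/4}\le(2\sqrt2)^k\,\Psi_k^{-k/4}\le3^k\,\Psi_k^{-k/4}.
\]
This proves (\ref{lb2}). \hfill$\Box$

\section{{\bf Complexity}}\label{complexity}

We now determine the complexity for all values of $n$ and $\rho$. Recall the exponent $H$ defined in (\ref{H}).

\begin{thm}\label{thm.main}
There are absolute constants $c,C>0$ for which the following hold.
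\begin{itemize}
\item[(a)] For $0<\alpha<1$, there is an algorithm which returns a solution with probability at least $1-\alpha$, using at most
\[
\Big(\frac N{\Gamma-\eta}\Big)^{C}e^{CH}\ln^2\frac2\alpha
\]
oracle calls, and $O(n)$ arithmetic operations per call.
\item[(b)] If $n\ge2$ and $N\ge2^{20}$, any algorithm which returns a solution with probability at least $1/2$ on every instance requires at least $\frac16e^{cH}-1$ oracle calls. The last sentence of Theorem~\ref{thm.hide} applies here as well.
\end{itemize}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item For $\rho\le1/2$ and $N\ge2$, the exponent $H$ is within constant factors of $\min\{\rho^2N,\rho n\}$. Consider a budget of $Q$ calls, at least a sufficiently large fixed power of $N/\Gamma$. The theorem shows that the smallest attainable risk inflation $\Gamma/\eta$ is of order
\[
\min\Big\{\sqrt{\frac N{\ln Q}},\ \frac n{\ln Q}\Big\},
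\]
whenever this quantity exceeds a large constant.

\item For comparison, let $\hat x$ minimize the expected violation $\E f^+_\omega$ over $\B$, assuming it is finite, where $f^+_\omega=\max\{0,f_\omega\}$. This is the objective used in \cite{P,NN}, and it underlies the method in \cite{JX}. Optimality gives
\[
\int_Gf^+_\omega(\hat x)\,dP\le\int_{\Omega\setminus G}\big(f_\omega^+(z)-f_\omega^+(\hat x)\big)\,dP\le2\eta,
\]
so $V(\hat x,\epsilon)\le(1+2\sqrt N)\eta$. In high dimension, no method of any kind improves this guarantee by more than a factor of order $\sqrt{\ln Q}$, and repeating $\mathtt{discardFM}$ achieves that improvement.

\item A convex $1$-Lipschitz objective $f_0$ is easily included. Run the trials below for the functions $\max\{f_\omega,f_0-v\}$, with $v$ ranging over a grid of mesh $\epsilon$ that covers $[f_0(0)-1,f_0(0)+1]$. Test all of the resulting points together as in Proposition~\ref{prop.select}, using the original constraints, and return the accepted point of least objective value. With probability $1-\alpha$ it is a solution whose value exceeds $\min\{f_0(x)\mid x\in X_\eta\cap\B\}$ by at most $2\epsilon$. The bound on the number of calls keeps its form.

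\item The theorem determines the exponent only up to absolute constants. Those obtained here are far apart, and we have not tried to optimize the polynomial factor.
\end{enumerate}

For the proof, put
\[
\Gamma':=\frac{\Gamma+\eta}2,\qquad\delta:=1-\frac\eta{\Gamma'}=\frac{1-\rho}{1+\rho}\ge(1-\rho)^2 .
\]
A \emph{$(W,p)$-trial} is a procedure which makes at most $W$ oracle calls and lists at most $W$ points, such that with probability at least $p$ some listed point has $V(x,\epsilon)\le\Gamma'$. Since $\Gamma/2\le\Gamma'$, Theorem~\ref{thm.discard} provides one such trial.

\begin{prop}\label{prop.select}
Given a $(W,p)$-trial, a solution can be found with probability at least $1-\alpha$ using $O\big((W/(p(\Gamma-\eta)))^2\ln^2(2/\alpha)\big)$ oracle calls.
\end{prop}

\noindent{\bf Proof:} Run $J=\lceil p^{-1}\ln(2/\alpha)\rceil$ independent trials. Except with probability $\alpha/2$, some listed point has $V(x,\epsilon)\le\Gamma'$. Let $\zeta=(\Gamma-\eta)/4$, and estimate $V(x,\epsilon)$ at every listed point from $L=\lceil\ln(4JW/\alpha)/(2\zeta^2)\rceil$ fresh samples. By Hoeffding's inequality, all estimates are accurate to within $\zeta$, except with probability $\alpha/2$. Accept the points whose estimates are at most $\Gamma-\zeta$. Outside the two exceptional events, some point is accepted because $\Gamma'=\Gamma-2\zeta$, and every accepted point is a solution. The number of calls is at most $JW(1+L)=O((JW/\zeta)^2)$. \hfill$\Box$
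\vspace{2mm}

Two more trials are needed. The first is a variant of the Polyak method of \cite{RZ}. That method uses the most violated constraint in a minibatch, a rule which bad constraints can exploit. We use the first violated constraint instead.

\begin{prop}\label{prop.polyak}
There is a $(W,p)$-trial with $W=O(N/\Gamma)$ and $p=(\delta/2)^N$. For each $0<r<1$, there also is one with $W=O(N/\Gamma)$ and $p=(r/2)^n(\delta/2)^{r^2N}$.
\end{prop}

\noindent{\bf Proof:} For the first claim, take $r=1$ and $x_0=0$. For the second, let $x_0$ be the projection onto $\B$ of a uniform random point of $2\B$. Then $\|x_0-z\|\le r$, with certainty in the first case and with probability at least $(r/2)^n$ in the second. Condition on this event.

Perform $T=\lfloor r^2N\rfloor$ iterations and list all iterates. In iteration $k$, draw $\lceil1/\Gamma'\rceil$ samples and let $\omega$ be the first with $f_\omega(x_{k-1})>\epsilon$. With $g=g_\omega(x_{k-1})$, set
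\[
x_k=\Pi\Big(x_{k-1}-\frac{f_\omega(x_{k-1})}{\|g\|^2}\,g\Big).
\]
If there is no such sample, or if $g=0$, set $x_k=x_{k-1}$. When $\omega$ is good, we have $\lin g,x_{k-1}-z\rin\ge f_\omega(x_{k-1})>\epsilon$. Expanding the square then gives $\|x_k-z\|^2\le\|x_{k-1}-z\|^2-\epsilon^2$.

Call iteration $k$ favorable if $V(x_{k-1},\epsilon)\le\Gamma'$ or if the step uses a good constraint. When $V(x_{k-1},\epsilon)>\Gamma'$, a violated sample appears with probability at least $1-1/e>1/2$. The first one has law $P$ conditioned on violation, so it is good with probability at least $1-\eta/\Gamma'=\delta$. Hence all iterations are favorable with probability at least $(\delta/2)^T$. In that event, either one of $x_0,\ldots,x_{T-1}$ has $V(x,\epsilon)\le\Gamma'$, or $\|x_T-z\|^2\le r^2-T\epsilon^2<\epsilon^2$. The latter implies $V(x_T,\epsilon)\le\eta$. \hfill$\Box$
\vspace{2mm}

The last trial solves a scenario program and hopes that every scenario is good, as in random sample consensus \cite{FB}. We rely on the following theorem of Campi and Garatti \cite{CG08}. Consider minimizing a linear function over a closed convex subset of $\R^d$, subject to $L\ge d$ independent, identically distributed, closed convex constraints. Assume that for every finite set of constraints, the feasible region has nonempty interior and there is a unique minimizer. Then, for $0<\beta<1$, the minimizer violates a fresh constraint with probability at most $\beta$, on an event of probability at least
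\begin{equation}\label{CG}
\sum_{j=d}^L\binom Lj\beta^j(1-\beta)^{L-j}.
\end{equation}

\begin{prop}\label{prop.scenario}
There is a $(W,p)$-trial with $W=O(nN^3/\Gamma)$ and $p=\frac12\delta^{16n}$.
\end{prop}

\noindent{\bf Proof:} Draw $L=\lceil8n/\Gamma'\rceil$ samples, and let $x^*$ minimize
\[
F(x)=\max_{i\le L}f^+_{\omega_i}(x)+\tfrac\epsilon2\|x\|^2
\]
over $\B$. On $\B$ this function is $2$-Lipschitz and $\epsilon$-strongly convex. In $O(N^3)$ iterations, each costing $L$ calls, the projected subgradient method finds $\hat x\in\B$ with $F(\hat x)-F(x^*)\le\epsilon^3/8$. Then $\|\hat x-x^*\|\le\epsilon/2$. The trial lists $\hat x$.

The pair $(x^*,F(x^*))$ is the unique minimizer of $u$ over $\{(x,u)\mid x\in\B,\ u\ge\frac\epsilon2\|x\|^2\}$, subject to the constraints $f_{\omega_i}(x)+\frac\epsilon2\|x\|^2\le u$. The assumptions of the quoted theorem hold with $d=n+1$.

Let $\eta_0=1-P(G)\le\eta$ and $\beta=(\Gamma'-\eta_0)/(1-\eta_0)$. With probability $(1-\eta_0)^L$ all samples are good. Given this, they are independent with law $P(\,\cdot\mid G)$, and $F(x^*)\le F(z)\le\epsilon/2$. Apply (\ref{CG}) to the conditional law. On the event it provides,
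\[
V(\hat x,\epsilon)\le V(x^*,\epsilon/2)\le\eta_0+(1-\eta_0)\beta=\Gamma'.
\]
Since $\Gamma'-\eta_0\ge\delta\Gamma'$, the trial succeeds with probability at least
\[
\sum_{j>n}\binom Lj(\Gamma'-\eta_0)^j(1-\Gamma')^{L-j}\ge\E\big[\delta^J\one_{J>n}\big],
\]
where $J$ is binomial with parameters $L$ and $\Gamma'$. Its mean lies in $[8n,9n]$ and its variance is at most $9n$. By Chebyshev's inequality, $n<J<16n$ with probability at least $1/2$. \hfill$\Box$
\vspace{2mm}

\noindent{\bf Proof of Theorem~\ref{thm.main}:} Let
\[
\ell=\ln\frac1{1-\rho},\qquad\ell'=\ln\frac1{1-\rho^2}\le\ell,\qquad t=\frac{N\ell'}n,
\]
so $H=n\min\{\ell,\ln(1+t),\ln N\}$. For (a), we claim there is a trial with $W=O((N/\Gamma)^4)$ and
\begin{equation}\label{claim}
\ln(1/p)=O\big(1+n\min\{\ell,\ln(1+t)\}\big).
\end{equation}
There are three cases.

If $\ell\le\ln(1+t)$, then $\ell\le t\le N\ell/n$, so $n\le N$. Proposition~\ref{prop.scenario} gives the required $W$, and $\ln(1/p)\le\ln2+32n\ell$.

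If $\ln(1+t)<\ell$ and $\rho\le1/24$, then $t\le1$. Hence $\rho^2N\le nt\le2n\ln(1+t)$, and Theorem~\ref{thm.discard} gives the claim.

If $\ln(1+t)<\ell$ and $\rho>1/24$, then $\ell'>1/576$, and so $\ln(2/\delta)\le\ln8+\ell'=O(\ell')$. When $t\le1$, the first trial of Proposition~\ref{prop.polyak} has $\ln(1/p)=O(nt)=O(n\ln(1+t))$. When $t>1$, the second trial with $r=t^{-1/2}$ has $\ln(1/p)\le n\ln(2\sqrt t)+O(n)=O(n\ln(1+t))$. This proves the claim.

Since $N\ge1$, we have $(1+t)^n\le N^n(1+\ell/n)^n\le N^ne^\ell$. The right side of (\ref{claim}) is therefore $O(1+H+\ell)$. Also $e^\ell\le1/(\Gamma-\eta)$ and $N/(\Gamma-\eta)\ge2$. Proposition~\ref{prop.select} now gives the stated number of calls. In each procedure, the arithmetic amounts to a bounded number of vector operations per call. This proves (a).

For (b), first suppose $\ell\le9$. The function $v\mapsto v^{-1}\ln\frac1{1-v}$ is increasing, and it is less than $10$ at $v=1-e^{-9}$. Thus $\ell\le10\rho$ and $\ell'\le10\rho^2$, so $H\le10\min\{\rho n,\rho^2N\}$. By (\ref{lb1}),
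\[
\ln(2(Q+1))\ge H/25920-1/18 .
\]

Now suppose $\ell>9$. Let $\Lambda=e^{H/n}$ and $k=\lceil H/(2048\ell)\rceil$. We check that
\begin{equation}\label{kcheck}
k\le n/2\qquad\text{and}\qquad N/(1024k)\ge\sqrt\Lambda .
\end{equation}
If $k=1$, this follows from $n\ge2$ and $N/1024\ge\sqrt N\ge\sqrt\Lambda$. If $k\ge2$, then $k\le H/(1024\ell)\le n/1024$, and
\[
\frac N{1024k}\ge\frac{N\ell}H\ge\frac t{\ln(1+t)}\ge\sqrt{1+t}\ge\sqrt\Lambda ,
\]
where we used the elementary inequality $\ln(1+t)\le t/\sqrt{1+t}$. By (\ref{kcheck}), $k\ln\Psi_k\ge\min\{k\ell,H/24\}\ge H/2048$. Hence (\ref{lb2}) gives
\[
\ln(2(Q+1))\ge\frac H{8192}-\Big(1+\frac H{2048\cdot9}\Big)\ln3\ge\frac H{16384}-\ln3 .
\]
In both cases, (b) holds with $c=1/26000$. \hfill$\Box$

\section{{\bf Growth}}\label{growth}

For consistent systems, Renegar and Zhou \cite{RZ} obtain linear convergence when a fixed proportion of the constraints grow linearly with the distance to the feasible set. Their assumption makes sense for $X_\eta$ as well. This set is closed, by Fatou's lemma, but it may be nonconvex and even disconnected. We return to general $M$ and $R$.

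\begin{quote}
{\bf Growth Assumption:} For a known constant $0<\mu\le M$, every $x\notin X_\eta$ satisfies
\[
P\{\omega\mid f_\omega(x)\ge\mu\,\dist(x,X_\eta)\}>\Gamma .
\]
\end{quote}

Here $\Gamma$ describes the instance, and it will no longer limit the quality of the answer. Let $\kappa=M/\mu$.

\begin{thm}\label{thm.growth}
There are absolute constants $c,C>0$ for which the following hold.
\begin{itemize}
\item[(a)] Make the Growth Assumption. Let $0<\epsilon<MR$ and $I=\lceil\log_2(MR/\epsilon)\rceil$. With probability at least $1-\alpha$, a point satisfying $\dist(x,X_\eta)\le\epsilon/M$, and hence $V(x,\epsilon)\le\eta$, can be found using at most
\[
\Big(\frac\kappa{\Gamma-\eta}\Big)^Ce^{CH(n,4\kappa^2,\rho)}\,I\,\ln^2\frac{2I}\alpha
\]
oracle calls.
\item[(b)] Let $n\ge2$ and $\kappa\ge2^{12}$. Suppose an algorithm finds a point with $V(x,4\mu R)\le\Gamma$, with probability at least $1/2$, on every instance satisfying the Growth Assumption. Then it requires at least $\frac16e^{cH(n,\kappa^2/16,\rho)}-1$ oracle calls.
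\end{itemize}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item For $\kappa\ge2^{12}$, the values of $H$ in the two parts differ by a factor of at most $64$. Neither depends on $\epsilon$. Thus growth replaces $N$ by $\kappa^2$ in the exponent, and it removes the inflation of risk altogether.

\item In high dimension, polynomially many calls suffice precisely when the proportion $\eta$ of bad constraints is $O\big(\Gamma\sqrt{\ln(\kappa/\Gamma)}/\kappa\big)$. Quantile Kaczmarz methods \cite{HNRS} tolerate a constant proportion of corruptions in suitable random linear systems. Part (b) shows that growth alone cannot give such a guarantee for general convex systems.

\item The proof of (a) is a standard halving and restarting argument, as in \cite{RG,RZ}.
\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{thm.growth}:} Let $R_i=2^{-i}R$ and $x_0=0$. Suppose $\dist(x_{i-1},X_\eta)\le R_{i-1}$, as is true for $i=1$. Apply Theorem~\ref{thm.main}(a) with the origin moved to $x_{i-1}$, radius $R_{i-1}$, tolerance $\mu R_i$, and failure probability $\alpha/I$. For this subproblem $N=4\kappa^2$. Unless the algorithm fails, it returns $x_i$ with $V(x_i,\mu R_i)\le\Gamma$. If $x_i\notin X_\eta$, the Growth Assumption then provides some $\omega$ with
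\[
\mu\,\dist(x_i,X_\eta)\le f_\omega(x_i)\le\mu R_i .
\]
In either case $\dist(x_i,X_\eta)\le R_i$. After $I$ stages we have $\dist(x_I,X_\eta)\le\epsilon/M$, with probability at least $1-\alpha$. Every constraint satisfied at the nearest point of $X_\eta$ then has $f_\omega(x_I)\le\epsilon$. Summing the costs of the stages proves (a).

For (b), apply Theorem~\ref{thm.main}(b) with $\epsilon=4\mu R$, so $N=\kappa^2/16\ge2^{20}$. That bound holds for instances satisfying (\ref{sharp}), which in the original units reads
\[
P\{\omega\mid f_\omega(x)\ge\mu\|x-z\|\}>\Gamma\qquad\text{for all }x .
\]
Since $z\in X_\eta$, these instances satisfy the Growth Assumption. \hfill$\Box$

\end{document}
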